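\documentclass[a4paper]{article}
\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A rank criterion for equivalent Mayer formulations\\ of optimal control problems, with applications to maximum costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a cost that depends on a whole trajectory can be put exactly in Mayer form by adding finitely many states and controls. For smooth costs, the relevant invariant is the rank of the block of the second derivative that couples the past with the future. This rank is finite as soon as some H\"older stable formulation, with arbitrary constraints, holds for all small perturbations of a path. Conversely, if the rank equals a constant $n$ near a compact set of uniformly Lipschitz paths, we construct an exact formulation on this set, without constraint and with $n+1$ states besides the running cost. Its data are smooth in states and controls, measurable in time, and may degenerate at the two end times. On interior time windows, the least number of states of a smooth formulation is exactly $n$ (for $n\geq 1$ and sets that allow small perturbations). We deduce a criterion, under a constant rank hypothesis, for peaks of nonlinear outputs with memory over interior time intervals. For the peak of a convolution without dead time we find the least number of states of a Lipschitz stable formulation, with no rank hypothesis.
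\end{abstract}

\section{Introduction}

We consider optimal control problems
\[
\inf_{u(\cdot)} J(x(\cdot)), \qquad \dot x=f(x,u),\quad x(0)=x_0,
\]
whose cost $J$ is a functional of the whole trajectory on $[0,T]$. The usual Maximum Principle, the Bellman equation and the software built on them require a cost in Mayer or Bolza form. For the peak of a component $y$ of the state \cite{BarronIshii}, Molina, Rapaport and Ram\'irez \cite{MRR} recovered this form with one more state and one more control:
\begin{equation}\label{eq:MRR}
\max_{t\in[0,T]}y(t)=\min_{v(\cdot)\in[0,1]}\big\{z(T):\ \dot z=\max(\dot y,0)(1-v),\ z(0)=y(0),\ z\geq y\big\}.
\end{equation}
This identity holds path by path, so it serves for every dynamics. Our purpose is to find out for which costs an identity of this kind exists, and how many states it needs.

When no control is added, this is the realization problem of systems theory. It is governed by the rank conditions of Jakubczyk \cite{Jakubczyk} and Fliess \cite{Fliess}; see \cite{DGM} for delay systems and \cite{JonesPeet,Xu,ZhouGaoLi} for state augmentation in discrete time. The state must then summarize the past for all possible futures at once. An additional control lets the state anticipate the future, and this enlarges the class of costs (Section \ref{sec:soft}). Non-causal realization is understood for linear operators \cite{GohbergKaashoek,Krener}, which correspond to quadratic costs, and Hamiltonian realization for causal input--output maps \cite{CrouchSchaft}. We know of no criterion for general nonlinear costs.

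We show that the relevant quantity is the rank of the mixed second derivative of $J$, with respect to the past and the future, along one path. The rank of a mixed Hessian was used by Abelson \cite{Abelson} as a lower bound on communication between two processors. Our lower bounds combine this idea with an exchange argument familiar from extended formulations of polytopes \cite{Yannakakis}. The main result, Theorem \ref{thm:main}, is the converse: for a smooth cost of constant rank, finiteness of the rank is the only obstruction. The rank condition forces $J$ to solve a finite dimensional Hamilton--Jacobi equation. A sup-convolution turns this equation into a Bellman equation, and the minimization itself glues the local solutions together.

Section \ref{sec:hyp} defines formulations and states the hypotheses. Section \ref{sec:nec} proves the necessary condition, for formulations with arbitrary constraints. Section \ref{sec:suf} constructs a formulation without constraint. Section \ref{sec:max} returns to maximum costs, now for outputs with memory, and Section \ref{sec:concl} discusses the scope of the results.

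\section{Problem and hypotheses}\label{sec:hyp}

Throughout, $\cS$ is a set of paths $x:[0,T]\to\R^d$ which is bounded for the norm $\|x\|_{\Lip}=\|x\|_\infty+\|\dot x\|_\infty$ and closed, hence compact, for the uniform norm. An example is the closure of the set of trajectories of a control system with bounded velocities. A path $\bar x$ is \emph{interior} to $\cS$ if, for any $h_1,\dots,h_k\in C_c^\infty((0,T),\R^d)$, the path $\bar x+\sum\theta_ih_i$ belongs to $\cS$ for all small $\theta$. Interior paths are needed only for lower bounds. They express that the formulation, like \eqref{eq:MRR}, does not rely on a particular dynamics.

\begin{defi}
A \emph{formulation} of $J:\cS\to\R$ with $N$ states on the window $[a,b]\subset[0,T]$ is an identity
\begin{equation}\label{eq:form}
J(x)=\min_{w(\cdot)}\Big\{A\big(w(a),x|_{[0,a]}\big)+\int_a^bL(t,x,\dot x,w,\dot w)\,dt+B\big(w(b),x|_{[b,T]}\big)\Big\},\qquad x\in\cS .
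\end{equation}
The minimum is over Lipschitz curves $w:[a,b]\to\R^N$, and $A$, $L$, $B$ are Borel functions, bounded below, with values in $\R\cup\{+\infty\}$. The formulation is \emph{complete} if $[a,b]=[0,T]$.
\end{defi}

Infinite values encode dynamics, control sets, and state, mixed or endpoint constraints. Thus \eqref{eq:MRR}, with $z$ restricted to a large interval, is a complete formulation with one state. A complete formulation turns the minimization of $J$ into a Bolza problem for $\dot x=f(x,u)$, $\dot w=v$, with the same optimal controls $u$. It becomes a Mayer problem once the running cost is added to the states.

For $\tau\in(a,b)$, write the cost in \eqref{eq:form} as $E^-+E^+$, where $E^-=A+\int_a^\tau L$ and $E^+=\int_\tau^bL+B$.

\begin{defi}
A formulation is \emph{$\alpha$-stable}, with $0<\alpha\leq1$, if for each $\tau\in(a,b)$ and $R>0$ there is $C$ such that
\begin{equation}\label{eq:stable}
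J(x)\leq E^-(x,w)+E^+(x,w')+C|w(\tau)-w'(\tau)|^\alpha
\end{equation}
for all $x\in\cS$ and all $w,w'$ of Lipschitz norm at most $R$. It is \emph{stable} if this holds for some $\alpha$.

It is \emph{smooth} if $A$ and $B$ are finite and $C^\infty$ in $w$, and $L=L(t,x,w,v)$ is finite and $C^\infty$ in $(x,w,v)$, with $L$ and all these derivatives bounded when $(x,w,v)$ is bounded and $t$ stays away from $0$ and $T$.
\end{defi}

Stability says that a small error on the added states cannot produce a value far below the true cost. Formulation \eqref{eq:MRR} is $1$-stable, because $\max y\leq\max(z(\tau),z'(T))$ and $z'(\tau)\leq z'(T)$. A smooth formulation is $1$-stable too. Indeed, one can replace $w'$ on $[\tau,b]$ by
\begin{equation}\label{eq:repair}
w'+\psi\,\big(w(\tau)-w'(\tau)\big),
\end{equation}
where $\psi$ is a fixed smooth function of time with $\psi(\tau)=1$, supported near $\tau$.

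\begin{rem}
Without stability the question is empty. Let $J$ be continuous and let $\pi$ be a continuous map from the Cantor set onto $\cS$. The set of points $(t,\pi(\ell)(t),\ell,J(\pi(\ell)))$ is compact, so it is the zero set of a $C^\infty$ function $\phi$. Two constant states $(\ell,z)$, the constraint $\phi(t,x,\ell,z)=0$ and the cost $z$ then give a formulation of $J$, which merely stores the path in the digits of $\ell$.
\end{rem}

Let $\cX=L^\infty([0,T],\R^d)$, and let $\cX[s,t]$ be the subspace of functions that vanish outside $[s,t]$. We write $\|\cdot\|_{[s,t]}$ for the uniform norm on $[s,t]$ and $D$ for the derivative with respect to the path.

\begin{assum}\label{as:smooth}
The cost $J$ is $C^\infty$ on an open set $\cO\supset\cS$ of $\cX$. Each point of $\cO$ has a neighborhood on which, for all $k\geq1$,
\begin{equation}\label{eq:reg}
|D^kJ(x)[h_1,\dots,h_k]|\leq C_k\|h_1\|_{1}\|h_2\|_\infty\cdots\|h_k\|_\infty .
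\end{equation}
\end{assum}

This holds for multiple integrals of smooth functions of the path, with or without delays. It is preserved by smooth compositions and by taking non-degenerate critical values in finitely many variables. It does not hold for the peak, which is treated in Section \ref{sec:max}. We define the \emph{rank} of $J$ at the path $x$ and the time $t\in(0,T)$ by
\[
r(x,t):=\text{rank of the bilinear form } D^2J(x) \text{ on }\cX[0,t]\times\cX[t,T].
\]
By \eqref{eq:reg}, it can be computed with smooth functions compactly supported in $(0,t)$ and $(t,T)$. It is lower semi-continuous in $(x,t)$, and on small balls of $\cO$ this remains true for $L^1$ convergence of $x$.

\begin{assum}\label{as:rank}
There are $n\in\{0,1,\dots,\infty\}$ and an open interval $\cI\subset(0,T)$ such that $r(x,t)=n$ for all $t\in\cI$ and all $x$ in a neighborhood of $\cS$ in $\cX$.
\end{assum}

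\section{Formulations with constraint: a necessary condition}\label{sec:nec}

Given paths $x_\theta$ that take the same value at a time $\tau$, we denote by $x_{\theta\theta'}$ the path equal to $x_\theta$ before $\tau$ and to $x_{\theta'}$ after $\tau$. We set
\[
\Gamma_J(\theta,\theta'):=J(x_{\theta\theta'})+J(x_{\theta'\theta})-J(x_\theta)-J(x_{\theta'}).
\]
The next lemma needs no regularity of $J$.

\begin{lem}\label{lem:exchange}
Assume that $x_{\theta\theta'}\in\cS$ and $\Gamma_J(\theta,\theta')\geq c|\theta-\theta'|^\gamma$ for all $\theta,\theta'$ in a ball of $\R^r$, where $c,\gamma>0$. Consider a formulation with $N$ states and $a<\tau<b$. If it is $\alpha$-stable, then $\alpha r\leq\gamma N$. If it is smooth and $\gamma=2$, then $r\leq N$.
\end{lem}

\begin{proof}
Choose a minimizer $w_\theta$ for each $x_\theta$, and put $\omega_\theta=w_\theta(\tau)$ and $E_\theta^\pm=E^\pm(x_\theta,w_\theta)$. The ball is the countable union of the sets $\Theta_R=\{\theta:\|w_\theta\|_{\Lip}\leq R\}$, so it is enough to bound their Hausdorff dimension. On $\Theta_R$, inequality \eqref{eq:stable} gives
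\[
J(x_{\theta\theta'})\leq E^-_\theta+E^+_{\theta'}+C|\omega_\theta-\omega_{\theta'}|^\alpha .
\]
We add the symmetric inequality and use $J(x_\theta)=E_\theta^-+E_\theta^+$ to get $c|\theta-\theta'|^\gamma\leq2C|\omega_\theta-\omega_{\theta'}|^\alpha$. Hence $\Theta_R$ is the image of a subset of $\R^N$ by a H\"older map of exponent $\alpha/\gamma$, and its dimension is at most $\gamma N/\alpha$.

In the smooth case, a Taylor expansion of the cost of \eqref{eq:repair} provides vectors $\xi_{\theta'}\in\R^N$ such that, on $\Theta_R$,
\[
J(x_{\theta\theta'})\leq E^-_\theta+E^+_{\theta'}+\xi_{\theta'}\cdot(\omega_\theta-\omega_{\theta'})+C|\omega_\theta-\omega_{\theta'}|^2 .
\]
We add the symmetric inequality and use Minty's change of variable \cite{Minty}. With $\Delta\omega=\omega_\theta-\omega_{\theta'}$ and $\Delta\xi=\xi_\theta-\xi_{\theta'}$,
\[
c|\theta-\theta'|^2\leq\Delta\omega\cdot(2C\Delta\omega-\Delta\xi)\leq\tfrac14\big|(2C+1)\Delta\omega-\Delta\xi\big|^2 .
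\]
So $\theta$ is a Lipschitz function of $(2C+1)\omega_\theta-\xi_\theta\in\R^N$, and $\Theta_R$ has dimension at most $N$.
\end{proof}

\begin{prop}\label{prop:nec}
Let Assumption \ref{as:smooth} hold and let $\bar x$ be interior to $\cS$. If $J$ has an $\alpha$-stable formulation with $N$ states, then $r(\bar x,\tau)\leq2N/\alpha$ for all $\tau\in(a,b)$. If the formulation is smooth, then $r(\bar x,\tau)\leq N$.
\end{prop}

\begin{proof}
For any finite $r\leq r(\bar x,\tau)$, there are smooth $p_1,\dots,p_r$ supported in $(0,\tau)$ and $q_1,\dots,q_r$ supported in $(\tau,T)$ with $D^2J(\bar x)[p_i,q_j]=-\delta_{ij}$. Put $x_\theta=\bar x+\sum\theta_i(p_i+q_i)$. Integrating the mixed derivative of $J(x_{\theta\theta'})$ gives $\Gamma_J(\theta,\theta')\geq\frac12|\theta-\theta'|^2$ near $0$, and Lemma \ref{lem:exchange} applies.
\end{proof}

\section{Formulation without constraint}\label{sec:suf}

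\begin{thm}\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:rank} hold with $n<\infty$.
\begin{enumerate}[label=\roman*.]
\item On every window $[a,b]\subset\cI$, the cost $J$ has a smooth formulation with $\max(n,1)$ states.
\item If $\cI=(0,T)$, it has a complete smooth formulation with $n+1$ states and no end cost:
\[
J(x)=\min_{w(\cdot)}\int_0^TL(t,x(t),w(t),\dot w(t))\,dt\qquad\text{for all }x\in\cS .
\]
\end{enumerate}
In both cases, each $x\in\cS$ has a minimizer along which $|\dot w|\leq1$ and $L$ is bounded.
\end{thm}

We keep these hypotheses until the end of the proof. We work with functions $\Phi(w,x)$ on open subsets of $\R^n\times\cX$ that are smooth in the sense of \eqref{eq:reg}, where directions of $\R^n$ carry their Euclidean norm. We say that $\Phi$ \emph{screens} the time $t$ if, at every point of its domain, the map $\Lambda:h'\mapsto\partial_wD\Phi[h']$ satisfies:
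\begin{itemize}
\item[-] $\Lambda$ maps $\cX[t,T]$ onto $\R^n$;
\item[-] $D^2\Phi[h,h']=0$ whenever $h\in\cX[0,t]$, $h'\in\cX[t,T]$ and $\Lambda h'=0$.
\end{itemize}
In words, the future acts on the past only through the vector $\partial_w\Phi$, which will be the costate. A \emph{tail from $s$} is a function that depends on the path only through $x|_{[s,T]}$ and screens every $t\in\cI$ with $t\geq s$. \emph{Heads} are defined by reversing time, and each lemma below has a time-reversed version.

\subsection{Splitting the cost at one time}

\begin{lem}\label{lem:screen}$ $
\begin{enumerate}[label=\roman*.]
\item Let $m\in\cI$ and $\bar x\in\cS$. Let $P:\R^n\to\cX[0,m]$ and $Q:\R^n\to\cX[m,T]$ be linear maps with $D^2J(\bar x)[P\sigma,Q\beta]=\sigma\cdot\beta$. On a neighborhood of $(0,\bar x)$, the function $J(x+Pw)$ screens every $t\in\cI$ with $t\geq m$.
\item Let $\Phi$ screen $t$, and let $\kappa(\sigma,w)$ be smooth with $\partial_\sigma\partial_w\kappa$ invertible. The value of $\sigma\mapsto\Phi(\sigma,x)+\kappa(\sigma,w)$ along a branch $\sigma(w,x)$ of non-degenerate critical points screens $t$.
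\end{enumerate}
\end{lem}

\begin{proof}
i. Fix a path near $\bar x$. For $s\leq t$ in $\cI$, let $Z_{s,t}$ be the set of $h'\in\cX[t,T]$ such that $D^2J[h,h']=0$ for all $h\in\cX[0,s]$. It contains $Z_{t,t}$, so its codimension in $\cX[t,T]$ is at most $n$, with equality exactly when $Z_{s,t}=Z_{t,t}$.

Equality holds when $s$ and $t$ are close to a given time of $\cI$: truncate the functions that realize the rank at that time and use \eqref{eq:reg}. Equality is also transitive. Indeed, if it holds for $(s,t')$ and $(t',t)$, then
\[
Z_{s,t}=Z_{s,t'}\cap\cX[t,T]=Z_{t',t'}\cap\cX[t,T]=Z_{t',t}=Z_{t,t}.
\]
So it holds for all $s\leq t$ in $\cI$.

Near $\bar x$ the matrix $D^2J[P\,\cdot,Q\,\cdot]$ is invertible. The kernel of $\Lambda$ in $\cX[m,T]$ then has codimension $n$ and contains $Z_{m,m}$, so it equals $Z_{m,m}$. Its intersection with $\cX[t,T]$ is $Z_{m,t}=Z_{t,t}$, which gives both properties.

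ii. Let $\Phi'$ be the critical value. Then $D\Phi'=D\Phi(\sigma,x)$ and $\partial_w\Phi'=\partial_w\kappa(\sigma,w)$, while $D\sigma[h']=-(\partial_\sigma^2(\Phi+\kappa))^{-1}\Lambda h'$. Hence $\partial_wD\Phi'$ is $\Lambda$ multiplied by an invertible matrix. If $\Lambda h'=0$, then $D\sigma[h']=0$ and $D^2\Phi'[h,h']=D^2\Phi[h,h']$.
\end{proof}

\begin{lem}\label{lem:costate}
Let $\Phi$ screen every $t\in[s,s']$. Near any point of its domain there is $C$ with the following property. If $t\in[s,s']$, the paths $x$ and $x'$ agree on $[0,t]$, and $h\in\cX[0,t]$, then
\[
|D\Phi(w,x)h-D\Phi(w,x')h|\leq C\|h\|_1\,|\partial_w\Phi(w,x)-\partial_w\Phi(w,x')| .
\]
\end{lem}

\begin{proof}
Choose $Q:\R^n\to\cX[s',T]$ such that $\Lambda Q$ is invertible at the given point. Put $\xi=\partial_w\Phi(w,x)$ and $\xi'=\partial_w\Phi(w,x')$. By the implicit function theorem, for $\lambda\in[0,1]$ there is a unique small $\beta(\lambda)$ such that
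\[
x_\lambda=(1-\lambda)x+\lambda x'+Q\beta(\lambda)\quad\text{satisfies}\quad\partial_w\Phi(w,x_\lambda)=(1-\lambda)\xi+\lambda\xi' .
\]
By uniqueness, $\beta(0)=\beta(1)=0$. The derivative $h'=dx_\lambda/d\lambda$ lies in $\cX[t,T]$ and $\Lambda h'=\xi'-\xi$. Since $\Phi$ screens $t$,
\[
|D^2\Phi[h,h']|=\big|D^2\Phi[h,Q(\Lambda Q)^{-1}(\xi'-\xi)]\big|\leq C\|h\|_1|\xi'-\xi| .
\]
It remains to integrate in $\lambda$.
\end{proof}

The next step is a version of the classical construction of solutions of first order equations as envelopes of a complete integral. We arrange that the envelope is a minimum.

\begin{lem}\label{lem:split}
Let $m\in\cI$, $\bar x\in\cS$ and $\eta>0$. There are $\rho,\delta>0$, a head $A$ up to $m$ and a tail $B$ from $m$, defined for $|w|<4\rho$ and for paths within $3\delta$ of $\bar x$ on $[0,m]$ and $[m,T]$ respectively, such that $|A|,|B|\leq\eta$ and
\[
J(x)=J(\bar x)+\min_{|w|<4\rho}\big\{A(w,x)+B(w,x)\big\}\qquad\text{for }\|x-\bar x\|_\infty<3\delta .
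\]
The minimum is reached with $|w|\leq\rho$.
\end{lem}

\begin{proof}
Write $x-\bar x=p+q$ with $p\in\cX[0,m]$ and $q\in\cX[m,T]$, and regard $J$ as a function of $(p,q)$. We may assume that $J$ and $DJ$ vanish at $\bar x$, since a linear term splits between $A$ and $B$. Take $P$, $Q$ as in Lemma \ref{lem:screen}. For a small $\varepsilon>0$ define, near the origin,
\[
B(w,q)=\max_\sigma\Big\{J(P\sigma,q)-\frac{|\sigma-w|^2}{2\varepsilon}\Big\},\qquad
A(w,p)=\max_\beta\big\{J(p,Q\beta)-B(w,Q\beta)\big\},
\]
where the maxima are local. The first is non-degenerate for small $\varepsilon$. Let $J_{\sigma\sigma}$ and $J_{\beta\beta}$ be the Hessians of $J(P\sigma,Q\beta)$ at the origin, and put $Y=(\mathrm{Id}-\varepsilon J_{\sigma\sigma})^{-1}$, which is positive definite. For $q=Q\beta$ the maximizer is $\sigma=Y(w+\varepsilon\beta)$ to first order. Hence, at the origin,
\[
B_{w\beta}=Y,\qquad B_{\beta\beta}=J_{\beta\beta}+\varepsilon Y .
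\]
The second maximum thus has Hessian $-\varepsilon Y$ and is non-degenerate. For $p=0$ its maximizer is $\beta=-w/\varepsilon$ to first order. As $A_w=-B_w(w,Q\beta)$, we get $A_{ww}+B_{ww}=Y/\varepsilon$ at the origin. So $A+B$ is strictly convex in $w$ near the origin, and has a smooth minimum value $\tilde J(p,q)$. By Lemma \ref{lem:screen}, $B$ is a tail and $A$ is a head.

We show that $\tilde J=J$. For $q=Q\beta$, the invertibility of $B_{w\beta}$ gives a small $w$ for which $\beta$ is the maximizer in $A(w,p)$. At this $w$ we have $A+B=J$ and $A_w+B_w=0$. Therefore $\tilde J(p,Q\beta)=J(p,Q\beta)$.

For general $q$, the envelope theorem gives $D_q\tilde J(p,q)=D_qJ(P\sigma,q)$ for some small $\sigma$. We apply the time-reversed Lemma \ref{lem:costate} to the function $J(x+Q\beta)$ and to the paths $(p,q)$ and $(P\sigma,q)$. It gives
\[
|D_q(J-\tilde J)h'|\leq C\|h'\|_1\,|D_q(J-\tilde J)Q|,\qquad h'\in\cX[m,T].
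\]
Hence $e(\lambda,\beta)=(J-\tilde J)(p,\lambda q+Q\beta)$ satisfies $e(0,\cdot)=0$ and $|e_\lambda|\leq c|e_\beta|$, with $c=C\|q\|_1$. This forces $e=0$ on the cone $\{0\leq\lambda\leq1,\ |\beta|\leq c(1-\lambda)\}$. Indeed, for $\zeta>0$ the function $e-\zeta\lambda$ cannot reach its maximum on the cone where $\lambda>0$, because it increases in the admissible direction $(-1,c\,e_\beta/|e_\beta|)$, read as $(-1,0)$ if $e_\beta=0$. The same applies to $-e$. In particular $e(1,0)=0$. We conclude by taking $\rho$ small and then $\delta$ small.
\end{proof}

\subsection{The Bellman equation of a tail}

\begin{lem}\label{lem:step}
Let $s<s'$ be in $\cI$, let $B$ be a tail from $s$, let $(\bar w,\bar x)$ be a point of its domain with $\bar x\in\cS$, and let $\eta>0$. There exist
\begin{itemize}
\item[-] radii $\rho,\delta>0$ such that $\{|w-\bar w|<4\rho,\ \|x-\bar x\|_{[s,T]}<3\delta\}$ lies in the domain of $B$,
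\item[-] a smooth Lagrangian $L(t,x,w,v)\geq-1$ on $[s,s']$,
\item[-] a tail $B'$ from $s'$, defined on $\{|w-\bar w|<4\rho,\ \|x-\bar x\|_{[s',T]}<3\delta\}$, with $|B'|\leq\eta$,
\end{itemize}
such that the following holds for all $x\in\cS$ with $\|x-\bar x\|_{[s,T]}<2\delta$. Every Lipschitz curve with $|w(t)-\bar w|<3\rho$ on $[s,s']$ satisfies
\begin{equation}\label{eq:step}
B(w(s),x)\leq B(\bar w,\bar x)+\int_s^{s'}L(t,x,w,\dot w)\,dt+B'(w(s'),x).
\end{equation}
For each initial value with $|w(s)-\bar w|\leq\rho$, equality is reached by a curve along which $|w-\bar w|\leq2\rho$, $|\dot w|\leq1$ and $|L|\leq1$.
\end{lem}

\begin{proof}
\emph{Step 1: the Hamiltonian.} Choose $Q:\R^n\to\cX[s',T]$ with $\Lambda Q$ invertible at $(\bar w,\bar x)$. For $t\in[s,s']$ and small $c\in\R^d$, $\beta\in\R^n$, put
\[
U(t,c,\beta,w)=B\big(w,\bar x+c\mathbf 1_{[t,s']}+Q\beta\big).
\]
By \eqref{eq:reg}, $U$ and each of its derivatives in $(c,\beta,w)$ are uniformly Lipschitz in $t$. The difference quotients in $t$ are thus bounded in every $C^k$. For almost every $t$ they converge on a countable dense set of parameters, hence everywhere. So $\partial_tU$ exists for these $t$ and is smooth in the parameters, with bounds independent of $t$.

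Let $\bar\xi=\partial_wB(\bar w,\bar x)$. The equation $\partial_wU=\xi$ determines $\beta$ for $(c,w,\xi)$ near $(0,\bar w,\bar\xi)$, uniformly in $t$. With this $\beta$ we define
\[
H(t,c,w,\xi)=-\partial_tU(t,c,\beta,w),
\]
and we set $H=0$ at the exceptional times. We extend $H$ to all $(w,\xi)$ with a cut-off equal to $1$ near $(\bar w,\bar\xi)$. Since $U$ does not depend on $t$ when $c=0$, the $C^2$ norm of $H$ in $(w,\xi)$ is $O(|c|)$.

\emph{Step 2: the Hamilton--Jacobi equation.} Let $x^t$ be the path equal to $\bar x$ before $t$ and to $x$ after $t$, and put $V(t,w)=B(w,x^t)$. We claim that, for $x\in\cS$ and $(w,x)$ near $(\bar w,\bar x)$,
\begin{equation}\label{eq:HJ}
\partial_tV+H\big(t,x(t)-\bar x(t),w,\partial_wV\big)=0
\end{equation}
for almost every $t$ and all $w$. As in Step 1, almost every $t$ is a point of differentiability of both $U$ and $V$, for all parameters. Fix such a $t$ and a point $w$. Put $c=x(t)-\bar x(t)$ and $\xi=\partial_wV(t,w)$, take the corresponding $\beta$, and let $\tilde x=\bar x+c\mathbf 1_{[s,s']}+Q\beta$. For $t'>t$ and $h=c\mathbf 1_{[t,t']}$, the continuity of $x-\bar x$ gives
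\begin{align*}
V(t,w)-V(t',w)&=\int_0^1DB(w,x^{t'}+\lambda h)h\,d\lambda+o(t'-t),\\
U(t,c,\beta,w)-U(t',c,\beta,w)&=\int_0^1DB(w,\tilde x^{t'}+\lambda h)h\,d\lambda .
\end{align*}
The two paths under the integrals agree before $t'$. At both of them $\partial_wB=\xi+O(t'-t)$, by \eqref{eq:reg}. By Lemma \ref{lem:costate}, the two integrals differ by $O((t'-t)^2)$. This proves \eqref{eq:HJ}.

We now fix $\rho$ so small that, for $|w-\bar w|<5\rho$ and $\|x-\bar x\|_{[s,T]}<\rho$, the function $B$ is defined with bounded derivatives, \eqref{eq:H J} holds when $x\in\cS$, and $|B-B(\bar w,\bar x)|\leq\eta/2$.

\emph{Step 3: convexification.} The function $H$ is neither convex nor concave in $\xi$, so \eqref{eq:HJ} is not yet a Bellman equation. We apply a sup-convolution \cite{LasryLions} whose parameter grows with time. For small $\varepsilon>0$ and $|w-\bar w|<4\rho$, the system
\[
\sigma=w+\varepsilon(t-s)\xi,\qquad\xi=\partial_wV(t,\sigma)
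\]
has a unique solution with $|\sigma-w|<\rho$. Put
\[
W(t,w)=V(t,\sigma)-\xi\cdot(\sigma-w)+\tfrac\varepsilon2(t-s)|\xi|^2 .
\]
The right-hand side is stationary in $(\sigma,\xi)$. Therefore $W(s,\cdot)=B(\cdot,x)$, $\partial_wW=\xi$, and
\begin{equation}\label{eq:Bell}
\partial_tW=K\big(t,x(t)-\bar x(t),w,\partial_wW\big),\qquad
K(t,c,w,\xi):=\tfrac\varepsilon2|\xi|^2-H\big(t,c,w+\varepsilon(t-s)\xi,\xi\big).
\end{equation}
The number $W(s',w)$ is a non-degenerate critical value of $B(\sigma,x^{s'})-|\sigma-w|^2/(2\varepsilon(s'-s))$, and is defined for all bounded paths near $\bar x$. By Lemma \ref{lem:screen}, $B'(w,x):=W(s',w)-B(\bar w,\bar x)$ is a tail from $s'$.

The values $\xi=\partial_wW$ are bounded independently of $\varepsilon$. Taking $\varepsilon$ small, and then $\delta<\rho/3$ small, we obtain $|B'|\leq\eta$ and, for $|c|\leq3\delta$:
\begin{itemize}
\item[-] $|H|\leq1$ and $\partial_\xi^2K\geq\frac\varepsilon2\mathrm{Id}$ everywhere;
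\item[-] $|\partial_\xi K|\leq\min(1,\rho/T)$ and $|\xi\cdot\partial_\xi K-K|\leq1$ at the values $\xi=\partial_wW$.
\end{itemize}
Let $\pi$ be a smooth map from $\R^d$ into the ball of radius $3\delta$, equal to the identity on the ball of radius $2\delta$. We define
\[
L(t,x,w,v)=\max_{\xi\in\R^n}\big\{-\xi\cdot v-K\big(t,\pi(x-\bar x(t)),w,\xi\big)\big\}.
\]
This Lagrangian is smooth by uniform convexity, and the choice $\xi=0$ shows that $L\geq-1$. By \eqref{eq:Bell}, $\frac d{dt}W(t,w(t))+L\geq0$ almost everywhere, which integrates to \eqref{eq:step}. Equality holds along the solutions of $\dot w=-\partial_\xi K(t,x-\bar x,w,\partial_wW(t,w))$. These satisfy the stated bounds, because $L=\xi\cdot\partial_\xi K-K$ along them.
\end{proof}

\subsection{From local to global formulations}

The local formulations need not be compatible with one another. We modify each of them so that it never underestimates $J$ on $\cS$, and we let the minimization choose among them.

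\begin{proof}[Proof of Theorem \ref{thm:main}]
In case ii we put $[a,b]=[0,T]$. Let $C_0=2+\max_\cS|J|/(b-a)$ and $M=\max_\cS|J|+C_0T+2$.

\emph{Step 1: penalties.} Let $Z$ be a compact subset of an open set $O$ of a Euclidean space, and fix a compact time interval. There is a smooth $\Pi(w,v)\geq0$, vanishing on $Z\times\{|v|\leq1\}$, such that $\int\Pi(w,\dot w)\,dt\geq M$ for every Lipschitz curve that does not stay in $O$. To see this, take $\Pi=\lambda(\phi(w)+\psi(v))$ with $\phi,\psi\geq0$, where $\phi=0$ on $Z$, $\phi=1$ outside a compact subset of $O$, $\psi=0$ on the unit ball and $\psi\geq|v|^2-4$. If $\int\Pi<M\leq\lambda$, then $\int|\dot w|^2\leq4T+1$. A curve that meets the complement of $O$ then spends a time bounded below in $\{\phi=1\}$, which is impossible for large $\lambda$. We call $\Pi$ a \emph{penalty for $(Z,O)$}. For a uniformly Lipschitz family of curves, the term $\psi$ is omitted.

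\emph{Step 2: trees of tails and heads.} Fix $t_0\in(a,b)$. In case i let $t_1=b$. In case ii choose $t_0<t_1<\cdots$ tending to $T$. Put $\eta_k=t_{k+1}-t_k$, except that $\eta_1=1$ in case i. Times to the left of $t_0$ are chosen in the same way.

We apply Lemma \ref{lem:split} at $m=t_0$, with $\eta$ at most the length of both adjacent intervals. By compactness, finitely many of the resulting balls $\{\|x-\bar x\|_\infty<\delta\}$ cover $\cS$. We call them \emph{roots}, or nodes of depth $0$, and give them the center $\bar w=0$.

A node $\nu$ of depth $k$ carries a center $(\bar w_\nu,\bar x_\nu)$, radii $\rho_\nu,\delta_\nu$, and a tail $B_\nu$ from $t_k$ with $|B_\nu|\leq\eta_k$. The domain of $B_\nu$ contains the compact set
\[
Z_\nu=\big\{(w,x):\ |w-\bar w_\nu|\leq2\rho_\nu,\ x\in\cS,\ \|x-\bar x_\nu\|_{[t_k,T]}\leq\delta_\nu\big\}.
\]
We apply Lemma \ref{lem:step} to $B_\nu$ on $[t_k,t_{k+1}]$, at each point of $Z_\nu$, with $\eta=\eta_{k+1}$. Finitely many of the sets $\{|w-\bar w_\mu|<\rho_\mu,\ \|x-\bar x_\mu\|_{[t_k,T]}<\delta_\mu\}$ cover $Z_\nu$. These $\mu$ are the children of $\nu$. Each comes with a Lagrangian $L_\mu$ and a tail $B_\mu$ from $t_{k+1}$. In case i we stop at depth $1$. The same construction with heads gives each root a second tree, to the left of $t_0$.

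\emph{Step 3: one problem for each branch.} A \emph{branch} $\omega$ consists of a root, with center $\bar x$, and a maximal chain in each of its two trees. Let $\nu$ and $\mu$ be the nodes of depth $k$ and $k+1$ in the right chain. On $[t_k,t_{k+1}]$ we start from the Lagrangian
\[
L_\mu+\frac{B_\nu(\bar w_\mu,\bar x_\mu)}{t_{k+1}-t_k}+\frac{J(\bar x)}{b-a}\ \geq\ -C_0 .
\]
For each such $\mu$ we add two penalties:
\begin{itemize}
\item[-] on $[t_k,t_{k+1}]$, a penalty on $w-\bar w_\mu$ for the closed ball of radius $2\rho_\mu$ and the open ball of radius $3\rho_\mu$;
\item[-] on $[t_k,T]$, a penalty on $x-\bar x_\mu$ for the closed ball of radius $\delta_\mu$ and the open ball of radius $2\delta_\mu$.
\end{itemize}
We do the same on the left, and call the result $L_\omega$. In case ii there is no end cost. In case i, the end cost at $b$ has two parts. The first is the last tail $B_\mu$, multiplied by a cut-off that is smooth in $w$, continuous in $x$, and equal to $1$ for $|w-\bar w_\mu|\leq3\rho_\mu$, $\|x-\bar x_\mu\|_{[b,T]}\leq2\delta_\mu$. The second is the integral over $[b,T]$ of the penalty on $x$. The end cost at $a$ is symmetric.

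Let $x\in\cS$. We claim that every branch and every curve $w$ cost at least $J(x)$. If $w$ or $x$ leaves one of the open balls above, the cost is at least $M-C_0T-2\geq J(x)$. Otherwise we apply Lemma \ref{lem:split} and then \eqref{eq:step} along both chains. In case ii the remaining tails and heads tend to $0$, since $|B_\nu|\leq\eta_k$.

Conversely, choose a root whose ball contains $x$, and let $w(t_0)$ be the minimizer of Lemma \ref{lem:split}. Whenever $(w(t_k),x)\in Z_\nu$, we choose a child $\mu$ that covers this point and follow the optimal curve of Lemma \ref{lem:step}. Then $(w(t_{k+1}),x)\in Z_\mu$. We proceed likewise on the left. This gives a branch and a curve of cost $J(x)$, with $|\dot w|\leq1$. All penalties vanish along this curve, so $|L_\omega|\leq C_0$ there.

\emph{Step 4: merging the branches in case i.} There are finitely many branches, and the optimal curves just built stay in a common closed ball $Z$ of $\R^n$. If $n=0$ we add a dummy state. We translate the variable $w$ in each branch so that the translates $Z_\omega$ of $Z$ are far apart. Choose smooth $\chi_\omega(w)\in[0,1]$ with disjoint supports, equal to $1$ on open neighborhoods $O_\omega$ of $Z_\omega$. Let $L$ be $\sum\chi_\omega L_\omega$ plus a penalty for $(\bigcup Z_\omega,\bigcup O_\omega)$, and combine the end costs with the same cut-offs. A curve either stays in a single $O_\omega$ or pays at least $M$ in penalty. In both cases it costs at least $J(x)$, and the optimal curves of Step 3 keep their cost.

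\emph{Step 5: merging the branches in case ii.} There may be infinitely many branches, but only finitely many distinct $L_\omega$ on each compact subinterval of $(0,T)$. We record the branch in one more state $\ell$.

The triples $\vartheta$ formed by a root, a left node of depth $k$ and a right node of depth $k$ make a finitely branching forest. We attach to them bounded open intervals $O_\vartheta$, such that the closures are disjoint at each depth and lie in the interval of the parent. Let $O_k$ be their union at depth $k$. The set $\mathcal C=\bigcap_kO_k$ is compact, and each branch has a point of $\mathcal C$ in all its intervals. Choose smooth $\chi_\vartheta(\ell)\in[0,1]$, equal to $1$ on $O_\vartheta$, with disjoint supports at each depth.

On $[t_k,t_{k+1}]$, the Lagrangian $L_\omega$ is determined by the triple $\vartheta$ of depth $k+1$, and we call it $L_\vartheta$. We set there
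\[
L=\sum_\vartheta\chi_\vartheta(\ell)L_\vartheta(t,x,w,\dot w)+\Pi_k(\ell,\dot\ell),
\]
where $\Pi_k$ is a penalty for $(\mathcal C,O_{k+1})$. We do the same on the left. This Lagrangian is smooth and at least $-C_0$.

Unless it pays at least $M$ in penalty, $\ell$ stays in a single $O_\vartheta$ on each time interval. By continuity these intervals are nested on each side of $t_0$, and both sides have the same root. The Lagrangians on the right involve only the right chain, and those on the left only the left chain. So the cost is at least that of a branch, hence at least $J(x)$. Equality is reached by the optimal curve of Step 3 together with a constant $\ell\in\mathcal C$.
\end{proof}

Together with Proposition \ref{prop:nec}, this gives the criterion.

\begin{cor}\label{cor:iff}
Let Assumptions \ref{as:smooth} and \ref{as:rank} hold with $\cI=(0,T)$, and let $\cS$ have an interior path. Then $J$ has a stable complete formulation if and only if $n<\infty$. For $1\leq n<\infty$, the least number of states of a smooth formulation is $n$ on every window inside $(0,T)$, and is $n$ or $n+1$ on $[0,T]$.
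\end{cor}

A local criterion holds without Assumption \ref{as:rank}.

\begin{cor}\label{cor:local}
Let $J$ be $C^\infty$ and satisfy \eqref{eq:reg} locally on an open set $\cO$. Let $\cO_c$ be the set of continuous paths of $\cO$, and let $1\leq N<\infty$. The following are equivalent.
\begin{enumerate}[label=\roman*.]
\item $r\leq N$ on $\cO_c\times(0,T)$.
\item For a dense set of pairs $(\bar x,\tau)\in\cO_c\times(0,T)$ with $\bar x$ Lipschitz, $J$ has a smooth formulation with at most $N$ states, on some window around $\tau$ and some ball $\cS=\{\|x-\bar x\|_{\Lip}\leq\delta\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Proposition \ref{prop:nec} and lower semi-continuity show that ii implies i. Conversely, in any open subset of $\cO_c\times(0,T)$, the points where $r$ reaches its maximum $n$ form an open set. Take $(\bar x,\tau)$ in this set, with $\bar x$ Lipschitz. Bounded paths near $\bar x$ are $L^1$ limits of continuous paths near $\bar x$. Lower semi-continuity therefore gives $r=n$ on a neighborhood of $(\bar x,\tau)$ in $\cX\times(0,T)$, and Theorem \ref{thm:main} applies.
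\end{proof}

\section{Applications to maximum costs}\label{sec:max}

\subsection{A smooth penalization of the peak}\label{sec:soft}

Let $\cS$ be the set of scalar $1$-Lipschitz paths $y$ with $y(0)=0$. Penalizing the constraint $y\leq z$ gives the cost
\[
J(y)=\min_{z\in\R}\Big\{z+\int_0^T\phi(y(t)-z)\,dt\Big\},\qquad\phi(s)=\log(1+e^{s/\varepsilon}),\quad0<\varepsilon<T .
\]
For $h$ and $h'$ with disjoint supports, one has
\[
D^2J[h,h']=-\frac{\int\phi''h\,dt\ \int\phi''h'\,dt}{\int\phi''\,dt},
\]
where $\phi''>0$ is evaluated at $y(t)-z$. So the rank is one everywhere. The cost $-J$ is a maximum over $z$ and has the same rank. Theorem \ref{thm:main} therefore turns it into a smooth minimum, with a single state on each interior window.

The added controls are essential here. Suppose that $J(y)=B(w(T))$, where $\dot w=g(t,y,\dot y,w)$ in $\R^N$, $w(0)$ is fixed, and $g$ and $B$ are Lipschitz in $w$. Take an interior path $\bar y$ that is not constant on $(0,\tau)$. Take small smooth perturbations $q_0,\dots,q_N$, supported in $(\tau,T)$, that give distinct minimizers $z_i$. For $p$ supported in $(0,\tau)$, the vector $(J(\bar y+p+q_i))_i\in\R^{N+1}$ is a Lipschitz function of $w(\tau)\in\R^N$, so its range has empty interior. But its differential in $p$ is onto, because the functions $\phi'(\cdot-z_i)$ are meromorphic with distinct poles, hence linearly independent on any interval. This is a contradiction.

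\subsection{Peaks of nonlinear outputs with memory}

Let $F:\cO\to L^\infty(0,T)$ be an output, possibly nonlinear and non-causal, where $\cO\supset\cS$ is open in $\cX$. Suppose that $F[x]$ is $\lambda$-Lipschitz for every $x\in\cS$. We measure its peak above a reference curve $g$, such as a capacity:
\[
J_I(x,g)=\max_{t\in I}\big(F[x](t)-g(t)\big).
\]
Here $I\subset(0,T)$ is a compact interval of positive length. The curve $g$ is one more component of the path, and ranges over the $\lambda$-Lipschitz functions bounded by $\lambda T$. This cost is not smooth, but it is governed by the cost
\[
G(x,\mu)=\int_0^TF[x](t)\,\mu(t)\,dt .
\]

\begin{prop}\label{prop:peak}
Let $\cS$ have an interior path. Assume that $G$ satisfies Assumption \ref{as:smooth} on $\cO\times L^\infty$, and has constant rank $n\leq\infty$ near $\cS\times\{1\}$ at all times of $(0,T)$.
\begin{enumerate}[label=\roman*.]
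\item If $n<\infty$, every $J_I$ has a $\frac13$-stable complete formulation with $2n+4$ states.
\item If every $J_I$ has an $\alpha$-stable complete formulation with $N$ states, then $n\leq2+2N/\alpha$.
\end{enumerate}
\end{prop}

\begin{proof}
i. For small $\delta$, Theorem \ref{thm:main} gives Lagrangians $L^\pm$ for $\pm G$ on $\cS\times\{\|\mu-1\|_{\Lip}\leq\delta\}$. With states $w^+,w^-\in\R^{n+1}$ and $s,z\in\R$, we minimize $z(T)$, restricted to a large interval, under the constraints
\[
\dot z=0,\qquad\dot s=L^++L^-,\qquad s(0)=s(T)=0,\qquad\partial_\mu L^+-g\leq z\ \text{ a.e. on }I .
\]
Here $L^\pm$ is evaluated at $(t,x,1,w^\pm,\dot w^\pm)$.

Take for $w^\pm$ the minimizers of Theorem \ref{thm:main}. Then $s$ is Lipschitz and $s(T)=G-G=0$. The cost of $w^+$ for the path $(x,1+\nu)$ is at least $G(x,1)+\int F[x]\nu$ for all small smooth $\nu$ supported in $I$, with equality at $\nu=0$. Hence $\partial_\mu L^+=F[x]$ almost everywhere on $I$, and $z=J_I(x,g)$ is feasible.

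Now consider any feasible curve of Lipschitz norm at most $R$, in which we allow a jump of size $\Delta\geq0$ at a time $\tau$. Let $z$ be its final value. We remove the jumps of $w^\pm$ by \eqref{eq:repair}. Then $\int(L^++L^-)\leq C\Delta$, so that $\int L^+\leq G(x,1)+C\Delta$. Moreover $\partial_\mu L^+\leq g+z+C\Delta$ on $I$. For $\nu\geq0$ supported in $I$ with $\|\nu\|_{\Lip}\leq\delta$, we test the formulation of $G(x,1+\nu)$ with $w^+$ and expand in $\nu$. This gives
\[
\int_I(F[x]-g-z)\,\nu\,dt\leq C\Delta+C\int_I\nu^2\,dt .
\]
Suppose that the bounded quantity $e=J_I(x,g)-z$ is positive. Then $F[x]-g-z\geq e/2$ on a subinterval of $I$ of length $c_1e$. Take for $\nu$ a tent function on this subinterval, of height $c_2e$, with $c_2$ so small that $\nu$ is allowed and $C\nu\leq e/4$. We obtain $e^3\leq C'\Delta$. This proves stability and, for $\Delta=0$, exactness.

ii. Fix $\tau$, an interior path $\bar x$, and a finite $r\leq n-2$. Requiring the $\mu$-components of the test functions to have zero mean lowers the rank by at most $2$. So we can choose such $p_i,q_i$, $1\leq i\leq r$, for $G$ at $(\bar x,1)$, as in Proposition \ref{prop:nec}. Take $I$ so large that it contains their supports and that the matrix $D^2G(\bar x,\mathbf 1_I)[p_i,q_j]$ is within $1/4$ of $-\mathrm{Id}$. This is possible by \eqref{eq:reg}, since $G$ is linear in $\mu$. The family $(x_\theta,\mu_\theta)=(\bar x,\mathbf 1_I)+\sum\theta_i(p_i+q_i)$ then satisfies $\Gamma_G\geq\frac12|\theta-\theta'|^2$ near $0$.

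Put $g_\theta=F[x_\theta]-F[x_\theta](\tau)$. The weights $\mu_{\theta\theta'}$ are non-negative, supported in $I$, and have integral $|I|$. Therefore
\[
G(x_{\theta\theta'},\mu_{\theta\theta'})\leq|I|\,J_I(x_{\theta\theta'},g_{\theta\theta'})+\int_0^\tau g_\theta\mu_\theta\,dt+\int_\tau^Tg_{\theta'}\mu_{\theta'}\,dt,
\]
with equality for $\theta=\theta'$. Thus $\Gamma_G\leq|I|\,\Gamma_{J_I}$, and Lemma \ref{lem:exchange} gives $r\leq2N/\alpha$.
\end{proof}

\subsection{Peak of a convolution and hospital occupancy}

For linear time-invariant outputs the least number of states can be found exactly. Let $\cS$ be as in Section \ref{sec:soft}, with paths extended by $0$ for $t<0$. Let $k$ be a finite signed measure on $[0,T)$ whose support contains $0$ (no dead time), and consider
\[
J(y)=\max_{t\in[0,T]}(k*y)(t).
\]
Let $\cE$ be the space of distributions on $(0,T)$ spanned by $1,k,k',k'',\dots$ It has finite dimension exactly when $k=k_0\delta_0+e(t)\,dt$ for an exponential polynomial $e$. We use the Titchmarsh--Lions theorem \cite[Th.~4.3.3]{Hormander}: for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.

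\begin{prop}\label{prop:conv}
Any $\alpha$-stable formulation of $J$, on any window, has at least $\alpha\dim\cE$ states. If $\dim\cE<\infty$, there is a $1$-stable complete formulation with exactly $\dim\cE$ states.
\end{prop}

\begin{proof}
If $\dim\cE<\infty$, we regard $\cE$ as a space of functions on $\R$ and take a state $w(t)\in\cE$, with
\[
\dot w=w'-y(t)\,e,\qquad w(t)(0)\geq k_0\,y(t).
\]
The initial state is a free constant function $z\geq0$, and the cost is $z$. Since $w(t)(0)=z-(e*y)(t)$, this is a formulation. A jump of size $\Delta$ changes the later states by $O(\Delta)$, so it is $1$-stable.

For the lower bound, fix $\tau\in(a,b)$. Let $\mathcal R$ be the space of the functions $\zeta-k*p$ on $[\tau,T]$, with $\zeta\in\R$ and $p\in C_c^\infty(0,\tau)$. It is invariant under differentiation. If it has finite dimension, a constant coefficient operator of order $\dim\mathcal R$ annihilates it. This operator annihilates $1$ and $k$ on $(0,T)$, hence all of $\cE$. Thus $\dim\mathcal R\geq\dim\cE$.

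Take a finite $r\leq\dim\mathcal R$. There are distinct $t_1,\dots,t_r\in(\tau,T)$ and a linear map $\theta\mapsto(\zeta_\theta,p_\theta)$ on $\R^r$ with $\zeta_\theta-(k*p_\theta)(t_i)=\theta_i$. We build paths whose outputs have $r+1$ peaks of equal height.

\emph{The past.} By the Titchmarsh--Lions theorem, $k*p$ does not vanish identically on $[0,\tau]$ when $p\neq0$. So there is $\bar p\in C_c^\infty(0,\tau)$ such that $k*\bar p$ vanishes at $\tau,t_1,\dots,t_r$ and has maximum $1$ on $[0,\tau]$. Near $(\lambda,\theta)=(1,0)$, the maximum of $k*(\lambda\bar p+p_\theta)$ on $[0,\tau]$ is Lipschitz, and increases in $\lambda$ with slope at least $1/2$. It therefore equals $z_\theta:=1+\zeta_\theta$ for a Lipschitz function $\lambda(\theta)$ with $\lambda(0)=1$. Put
\[
\hat p_\theta=\lambda(\theta)\bar p+p_\theta,\qquad g_\theta=z_\theta-k*\hat p_\theta .
\]
Then $g_\theta(t_i)=1+\theta_i$. On small disjoint compact intervals $I_i\subset(\tau,T)$ around the $t_i$, we thus have
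\begin{equation}\label{eq:near}
\big|g_\theta(t)-g_{\theta'}(t)-(\theta_i-\theta'_i)\big|\leq\tfrac14|\theta-\theta'|_\infty .
\end{equation}

\emph{The future.} The functions $k*q$, $q\in C_c^\infty(\tau,\infty)$, are dense in the space of continuous functions on $[\tau,T]$ that vanish at $\tau$. Indeed, let a measure on $(\tau,T]$ annihilate them. Its convolution with the reflection of $k$ vanishes on $(\tau,\infty)$, so the measure is zero by the Titchmarsh--Lions theorem.

Let $\phi_i\geq0$ be continuous, supported in $I_i$, with maximum $1$. Choose $q_0$ with $k*q_0$ close to $-k*\bar p$ on $[\tau,T]$, and $q_i$ with $k*q_i$ close to $\phi_i$. For small $\theta$ and all $s\in[\frac12,2]^r$, the output of the path $\hat p_\theta+q_0+\sum s_iq_i$ is then within $1/4$ of $\sum s_i\phi_i$ on $[\tau,T]$, and $|z_\theta-1|<1/4$. The maximum of this output on $I_i$ is below $z_\theta$ if $s_i=\frac12$, and above $z_\theta$ if $s_i=2$. By the Poincar\'e--Miranda theorem, some $s$ makes all $r$ maxima equal to $z_\theta$. The resulting path $y_\theta$ vanishes near $\tau$ and satisfies $J(y_\theta)=z_\theta$.

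\emph{The exchange.} The output of $y_{\theta\theta'}$ reaches $z_\theta$ before $\tau$. At a time $t\in I_i$ where the output of $y_{\theta'}$ peaks, it equals $z_\theta+g_{\theta'}(t)-g_\theta(t)$. By \eqref{eq:near},
\[
J(y_{\theta\theta'})\geq z_\theta+\max\Big(0,\ \max_i(\theta'_i-\theta_i)-\tfrac14|\theta-\theta'|_\infty\Big).
\]
Hence $\Gamma_J(\theta,\theta')\geq\frac34|\theta-\theta'|_\infty$. As $J$ is positively homogeneous, we may multiply all these paths by a small constant to bring them into $\cS$. Lemma \ref{lem:exchange} with $\gamma=1$ gives $N\geq\alpha r$.
\end{proof}

For $k=\delta_0$ we recover the formulation $\mathcal P_0$ of \cite{MRR}, with one state. In epidemiology, let $y$ be the deviation of hospital admissions from a stationary level and $k$ the survival function of the length of stay, so that $k*y$ is the excess occupancy. For an Erlang law with $n$ stages, a $1$-stable formulation of its peak needs exactly $n+1$ states. For a log-normal law, or a gamma law of non-integer shape, no stable formulation exists in any finite dimension, whatever nonlinear dynamics, controls and constraints are added. The same holds for the peak of a moving average over a period shorter than $T$.

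\section{Discussion and conclusions}\label{sec:concl}

For smooth costs of constant rank, the existence of a stable equivalent formulation is decided by one bilinear form, and constraints or non-smooth data do not enlarge the class of costs that have one. Table \ref{tab} collects the bounds, each under the hypotheses of the statement cited.

\begin{table}[ht!]
\begin{center}
\begin{tabular}{l|l|c|c}
cost & formulation & states needed & states sufficient\\ \hline\hline
smooth, rank $n\geq1$ (Cor.~\ref{cor:iff}) & smooth, interior window & $n$ & $n$\\
smooth, rank $n$ (Cor.~\ref{cor:iff}) & smooth, complete & $n$ & $n+1$\\
smooth, rank $n$ (Prop.~\ref{prop:nec}, Th.~\ref{thm:main}) & $\alpha$-stable, complete & $\alpha n/2$ & $n+1$\\
peaks of an output of rank $n$ (Prop.~\ref{prop:peak}) & $\frac13$-stable, complete & $(n-2)/6$ & $2n+4$\\
peak of a convolution (Prop.~\ref{prop:conv}) & $1$-stable, complete & $\dim\cE$ & $\dim\cE$
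\end{tabular}
\caption{Number of additional states, not counting the running cost}
\label{tab}
\end{center}
\end{table}

The results have three limits. First, when the rank varies we obtain only the local statement of Corollary \ref{cor:local}. Second, the local Lagrangians are explicit, but the global one uses finite coverings whose size we do not estimate. Its derivatives may grow as $t$ tends to $0$ or $T$, and we make no claim of numerical efficiency. Third, our formulations keep the original time variable, as those of \cite{MRR} do. Transformations that fold the time interval, such as the one of \cite{Guinn} for a constant delay, are not covered by the lower bounds.

We do not know whether the extra state of the complete formulation can be avoided, or whether the factor $2$ in Proposition \ref{prop:nec} can be reached with Lipschitz data.

\end{document}
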